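# No Privacy Tester Dominates: Tight Bounds on the Cost of a Universal Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with the DP-Auditorium library found that none of its black-box privacy testers is best on every mechanism. We determine how far a better tester could go. Fix a privacy claim, a pair of neighboring datasets, and a countably infinite output space. Consider all violations that can be caught from $n$ samples by a valid tester that is tailored to the mechanism but ignores the names of the outputs. We find, up to logarithmic factors, how many samples one tester needs to catch all of them. For fixed $\epsilon>0$, the answer is $n^{4/3}$ for $(\epsilon,\delta)$-differential privacy with fixed $\delta\in[0,1)$, and $n^{1+1/(3\alpha)}$ for Rényi differential privacy of fixed order $\alpha>1$. The lower bounds hold for arbitrary testers. A library of $M$ testers reduces them by a factor of at most $O(\log 2M)$, even if its best member is chosen separately for each mechanism. The matching testers are information-theoretic, and we do not claim that they are computationally efficient.

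## 1 Introduction

A proof of differential privacy (DP) says little about code that implements the mechanism incorrectly. Black-box auditors therefore run the code on two neighboring datasets and look for statistical evidence against the claimed guarantee. Each run can be expensive, so the number of samples largely determines which bugs are found.

Kong, Muñoz Medina, Ribero and Syed [12] collected four such testers in the library DP-Auditorium. None dominated the others in their experiments, and they concluded that techniques must be combined. This could be a shortcoming of those four testers. A better design might come close to the best of them, and to the best of their future competitors, on every mechanism.

We show that no such design exists, and we measure the unavoidable loss. The competitors we allow are *symmetric*: they may know the output probabilities exactly, but not which output carries which probability. Some restriction of this kind is needed for the loss to be finite (Remark 2.4).

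### 1.1 Contributions

Throughout, the privacy parameters and the neighboring datasets are fixed, and outputs are discrete. Let $U(n)$ be the number of samples that one valid tester needs to catch every violation that some valid symmetric tester catches with $n$ samples.

- **Lower bounds.** We prove $U(n)=\tilde\Omega(n^{4/3})$ for pure and approximate DP, and $U(n)=\tilde\Omega(n^{1+1/(3\alpha)})$ for Rényi DP. Both hold for $\epsilon>0$ and cover all testers, including those based on neural networks or kernels.
- **Matching testers.** We attain both bounds up to logarithmic factors, with no assumption on the number of outputs.
- **Libraries.** Combining polynomially many testers does not change either exponent.

The exponents have a short explanation. With $n$ samples, a tailored tester can recognize $k$ outputs by their frequencies if these are spread out around $k^2/n$. A universal tester must learn which of them are faulty, and this costs a factor of about $k$. For pure and approximate DP, only the total mass $k^3/n\le1$ limits $k$. For Rényi DP, the difficult outputs have probability about $1/(nk)$ on the other dataset. Together they spend $k^{3\alpha}/n$ of the Rényi budget, which limits $k$ to $n^{1/(3\alpha)}$.

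Section 2 gives definitions. Section 3 states the main theorem and a general tester, which Section 4 implements for each privacy notion. Section 5 constructs the hard mechanisms.

### 1.2 Related work

**Privacy testing literature.** Gilbert and McMillan [6] study the hardness of verifying privacy. Liu and Oh [13] give minimax rates for estimating $\delta$ on a bounded alphabet. Successors of DP-Auditorium include sequential kernel tests [7] and regularized $f$-divergence tests [15]. Kim, Varshney and Alabi [11] prove minimax bounds for estimating the variational Rényi objective over a fixed class of functions. These guarantees refer to a given alphabet size, discrepancy or function class. We know of no earlier bounds on $U(n)$ for $\epsilon>0$.

**Competitive testing literature.** The symmetric benchmark is due to Acharya et al. [1, 2], whose work is the closest to ours. For testing equality of two distributions, which is the case $\epsilon=\delta=0$, they prove a lower bound of $\tilde\Omega(n^{7/6})$ and an upper bound of $\tilde O(n^{3/2})$. We borrow their idea of making outputs recognizable by frequency. Blanc, Canonne and Waingarten [3] show that uniformity testing has only polylogarithmic overhead, and ask whether this extends to convex symmetric properties. Privacy claims are convex symmetric properties of *pairs* of distributions, and for them it does not.

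**Tools.** Moment-matching priors are classical; see [10] for one-sided hypotheses and [16] for Poisson models. Our covering lemma combines local moment matching [8], covers indexed by moments [4], and the expansion of permutation mixtures of Han and Niles-Weed [9]. Treating smooth and non-smooth regions separately is standard in divergence estimation [17].

## 2 Preliminaries

**Notation.** The output space is $\mathcal X=\mathbb N$. A *pair* $\pi=(P,Q)$ consists of a mechanism's output distributions on the two datasets, with masses $p_x,q_x$. The *point* of an output $x$ is $(\sqrt{p_x},\sqrt{q_x})$. For pairs of finite measures, put
$$d(\pi,\pi')^2=\sum_x\big(\sqrt{p_x}-\sqrt{p'_x}\big)^2+\sum_x\big(\sqrt{q_x}-\sqrt{q'_x}\big)^2 .$$
We take $n$ sufficiently large and write $L=\lceil\log n\rceil$. Asymptotic notation is uniform over pairs, and its constants may depend on the privacy parameters. Tildes on $O$ and $\Omega$ hide powers of $L$.

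**Definition 2.1.** Let $\epsilon>0$. We consider two kinds of claim.

- For $0\le\delta<1$, a pair is *private* under $(\epsilon,\delta)$-DP if both hockey-stick divergences, $\sum_x(p_x-e^\epsilon q_x)_+$ and $\sum_x(q_x-e^\epsilon p_x)_+$, are at most $\delta$. Here we set $\kappa=1/3$.
- For $\alpha>1$, a pair is *private* under $(\alpha,\epsilon)$-Rényi DP [14] if $F(P,Q)$ and $F(Q,P)$ are at most $B=e^{(\alpha-1)\epsilon}$, where $F(P,Q)=\sum_xp_x^\alpha q_x^{1-\alpha}$. Here we set $\kappa=1/(3\alpha)$.

A term of $F$ is zero if $p_x=0$, and infinite if $q_x=0<p_x$.

**Definition 2.2.** An *$n$-sample tester* is a randomized rule that sees $n$ independent draws from each of $P$ and $Q$. It is *valid* if it rejects every private pair with probability at most $1/3$. It *catches* $\pi$ if it rejects $\pi$ with probability at least $2/3$. It is *symmetric* if applying a permutation of $\mathcal X$ to all draws never changes its probability of rejecting.

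**Definition 2.3.** Let $n^*(\pi)$ be the least $n$ such that some valid symmetric $n$-sample tester catches $\pi$. Let $U(n)$ be the least $N$ such that one valid $N$-sample tester, symmetric or not, catches every $\pi$ with $n^*(\pi)\le n$.

**Remark 2.4.** Let $P$ and $Q$ be uniform on complementary random halves of $2k$ outputs. A tester that knows the halves needs $O(1)$ samples. A fixed tester needs $\Omega(\sqrt k)$, because it must see a repeated output. Without symmetry in the benchmark, $U(n)$ would therefore be infinite.

A *batch of size $T$* consists of $\mathrm{Poi}(T)$ draws from $P$ and, independently, $\mathrm{Poi}(T)$ draws from $Q$. Its counts are independent Poisson variables with means $Tp_x$ and $Tq_x$, and this description also makes sense for finite measures. Its *empirical masses* are the counts divided by $T$.

Batches of total size $T$ can be simulated from $2T$ draws, and $T$ draws from a batch of size $2T$, with failure probability $o(1)$ as $T\to\infty$. All our testers have room for this error, so we describe them with batches.

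**Lemma 2.5.**

(a) Batches of size $T$ from $\pi$ and $\pi'$ are within total variation distance $\sqrt T\,d(\pi,\pi')$.

(b) If $T\le n^2$, then with probability $1-o(1)$ the square roots of all empirical masses are within $L/\sqrt T$ of the square roots of the true masses.

(c) Let $\sigma$ be a finite signed measure on a bounded subset of $[0,\infty)^j$. Fix $\lambda^0\in(0,\infty)^j$ and put $u_i=(\lambda_i-\lambda^0_i)/\sqrt{\lambda^0_i}$. In multi-index notation,
$$\Big\|\int\bigotimes_{i\le j}\mathrm{Poi}(\lambda_i)\,d\sigma(\lambda)\Big\|_1^2\le\sum_{a\in\mathbb Z_{\ge0}^j}\frac1{a!}\Big(\int u^a\,d\sigma\Big)^2 .$$

Proofs omitted from the main text are in the Appendix.

## 3 Testing Framework

**Theorem 3.1.** For each claim in Definition 2.1 there is a constant $C$ such that, for all large $n$,
$$\frac{n^{1+\kappa}}{(\log n)^{C}}\le U(n)\le C\,n^{1+\kappa}(\log n)^{10}.$$

The upper bound is proved in this section and the next, and the lower bound in Section 5. We first record two consequences.

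**Corollary 3.2.**

(a) Suppose that every $\pi$ with $n^*(\pi)\le n$ is caught by at least one member of a library of $M$ valid $N$-sample testers. Then $N\log(2M)=\tilde\Omega(n^{1+\kappa})$.

(b) There is a sequential tester that ever rejects a private pair with probability at most $1/3$. It rejects every $\pi$ with $n^*(\pi)<\infty$ within $\tilde O(n^*(\pi)^{1+\kappa})$ draws, with probability at least $2/3$.

*Proof.* For (a), replace each member by a majority vote over $O(\log 2M)$ runs, reducing its errors to $1/(3M)$. Reject if any member rejects. This gives $U(n)=O(N\log 2M)$. For (b), run the tester of Theorem 3.1 for $n=2^i$, starting from a large constant $i$, and reduce the errors at stage $i$ to $2^{-i}$. ∎

We now build the tester. Set
$$m=2n,\qquad \rho=\frac1{L\sqrt m}.$$
The *profile* of a batch is the multiset of its nonzero pairs of counts, one pair for each observed output. Write $\Phi(\pi)$ for the law of the profile of a batch of size $m$, and $\Phi(\pi|_S)$ when only outputs in $S$ are kept.

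**Lemma 3.3.** If $n^*(\pi)\le n$, then $\mathrm{TV}(\Phi(\pi),\Phi(\pi'))\ge1/4$ for every private $\pi'$.

*Proof.* Given a profile, give its outputs arbitrary distinct names and put each of the two samples in random order. Run the symmetric tester for $\pi$ on the first draws. By symmetry, the choice of names does not matter. The rejection probabilities under $\pi$ and $\pi'$ therefore differ by at least $1/3-o(1)$. ∎

The next lemma says that outputs with nearby points have few possible profile laws, however many such outputs there are.

**Lemma 3.4.** Fix a square of side $3\rho$. Consider the laws $\Phi(\pi|_S)$ over all pairs $\pi$ and all sets $S$ whose points lie in this square. They can be split into $\exp(O(L^9))$ classes, each of total variation diameter $O(1/n)$.

Our tester learns the profile law on a *critical* set of outputs and estimates only a few numbers elsewhere. An implementation specifies:

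- an accuracy $r\le\rho$ with $L/r\le n$;
- a rule for choosing the critical set, and a bound $K\le\sqrt n$;
- some *summaries* of fresh data, and a rule saying when a pair *fits* them.

> **Algorithm 1: Universal tester**
>
> 1. Draw a *pilot* batch of size $(L/r)^2$, with empirical masses $\tilde p_x,\tilde q_x$. Call a pair *consistent* if each of its points is within $r$ of the pilot point $(\sqrt{\tilde p_x},\sqrt{\tilde q_x})$ in the maximum norm.
> 2. Choose the critical set $S_0$ from the pilot. Reject if its pilot points meet more than $K$ squares of the grid of side $\rho$.
> 3. From $O(KL^9)$ fresh batches of size $m$, compute an estimate $\widehat\Phi$ of $\Phi(\pi|_{S_0})$, as described below.
> 4. Compute the summaries from fresh data.
> 5. Reject unless some private, consistent pair $\pi'$ fits the summaries and satisfies $\mathrm{TV}(\widehat\Phi,\Phi(\pi'|_{S_0}))\le1/20$.

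Step 3 uses the minimum distance estimate [5, Chapter 6]. Given a list of $D$ laws and $T$ independent observations from any law $\Phi$, this estimate is, with probability at least $0.99$, within total variation distance
$$3\min_i\mathrm{TV}(\Phi_i,\Phi)+O\big(\sqrt{\log(2D)/T}\big)$$
of $\Phi$.

To form the list, group $S_0$ by grid square. If $\pi$ is consistent, the points of each group lie in a known square of side $3\rho$. The profile on $S_0$ is the union of the independent profiles of the groups. Lemma 3.4 thus gives a list of $\exp(O(KL^9))$ laws, one of which is within $O(K/n)=o(1)$ of $\Phi(\pi|_{S_0})$. Hence Step 3 has error at most $1/20$ with probability at least $0.99$.

**Proposition 3.5.** Suppose that an implementation has the following properties.

- **(I1)** If some private pair is consistent, Step 2 does not reject.
- **(I2)** Given any pilot with which the true pair is consistent, the true pair fits the summaries with probability $1-o(1)$.
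- **(I3)** Suppose that $\pi$ and $\pi'$ are consistent and fit the summaries, and that $\pi'$ is private. Let $\pi^\circ$ be the pair of finite measures equal to $\pi'$ on $S_0$ and to $\pi$ elsewhere. Then $d(\pi^\circ,\pi'')=O(r)$ for some private pair $\pi''$.

Then Algorithm 1 is valid and catches every $\pi$ with $n^*(\pi)\le n$.

*Proof.* With probability at least $0.98$, the true pair $\pi$ is consistent and fits the summaries, and Step 3, if reached, has error at most $1/20$. We work on this event.

If $\pi$ is private, it passes Step 2 by (I1) and serves as the witness $\pi'$ in Step 5.

Now let $n^*(\pi)\le n$, and suppose that a witness $\pi'$ exists. The laws $\Phi(\pi|_{S_0})$ and $\Phi(\pi'|_{S_0})$ are within $1/10$. Adding the same independent profile outside $S_0$ gives $\mathrm{TV}(\Phi(\pi),\Phi(\pi^\circ))\le1/10$. By (I3) and Lemma 2.5(a),
$$\mathrm{TV}(\Phi(\pi),\Phi(\pi''))\le1/10+O(\sqrt m\,r)=1/10+o(1).$$
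This contradicts Lemma 3.3. ∎

## 4 Implementations of the Framework

Profile laws of pairs live over a two-dimensional grid. For each privacy notion, only a neighborhood of two rays turns out to be critical.

### 4.1 Pure and approximate DP

Take $r=\rho$. The rays $\sqrt p=e^{\pm\epsilon/2}\sqrt q$ divide the quadrant into three cones. Let $S_0$ contain the outputs whose pilot point is within $4\rho$ of a ray in the maximum norm. Divide the other outputs into $S_1,S_2,S_3$ according to the cone of their pilot point.

The summaries are the square roots of the empirical masses of $S_1,S_2,S_3$ in a fresh batch of size $(L/r)^2$. A pair fits if its six values $\sqrt{P(S_i)},\sqrt{Q(S_i)}$ are within $r$ of them.

**Proposition 4.1.** This implementation satisfies (I1)–(I3) with $K=O(n^{1/3}L)$.

*Proof.* Put $t=\rho^{1/3}$. Critical pilot points with both coordinates at most $t$ meet $O(t/\rho)$ squares. Any output with a larger pilot coordinate has $p_x+q_x\ge t^2/4$ under a consistent pair, so there are $O(t^{-2})$ of these. Both bounds are $O(\rho^{-2/3})$, which proves (I1). Property (I2) is Lemma 2.5(b), applied to the partition.

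For (I3), let $\pi''=\pi'$ on $S_0$. On each other $S_i$, let $P''$ be $P$ rescaled to have mass $P'(S_i)$. If $P(S_i)=0$, let $P''=P'$ there. Define $Q''$ in the same way. These are probability distributions, and
$$\sum_{x\in S_i}\big(\sqrt{p''_x}-\sqrt{p_x}\big)^2=\big(\sqrt{P'(S_i)}-\sqrt{P(S_i)}\big)^2\le4r^2,$$
and likewise for $Q$. Thus $d(\pi^\circ,\pi'')=O(r)$.

The same bound shows that, for $x\in S_i$, the points of $\pi''$ and $\pi'$ are within $3r$ of the pilot point. They therefore lie in its cone. On each cone, both $(p-e^\epsilon q)_+$ and $(q-e^\epsilon p)_+$ are linear in $(p,q)$. Since $\pi''$ and $\pi'$ give each $S_i$ the same masses, they have the same hockey-stick divergences. Hence $\pi''$ is private. ∎

The total batch size is $O(mKL^9+L^2/r^2)=O(n^{4/3}L^{10})$.

### 4.2 Rényi DP

Take
$$N_0=n^{1+\kappa},\qquad r=\frac1{L\sqrt{N_0}},\qquad S_0=\{x:\min(\tilde p_x,\tilde q_x)<1/N_0\}.$$
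Let $S_1$ be the complement of $S_0$, which is finite. For a consistent pair and $x\in S_1$,
$$|p_x/\tilde p_x-1|\le3/L,\qquad|q_x/\tilde q_x-1|\le3/L.\tag{1}$$
In particular, $\tilde p$ and $\tilde q$ each have mass at most $2$ on $S_1$. Write $F_1$ for the part of the sum $F$ that ranges over $S_1$, and put
$$f_x=\tilde p_x^{\alpha}\tilde q_x^{1-\alpha},\qquad V^2=\sum_{x\in S_1}\frac{f_x^2}{\min(\tilde p_x,\tilde q_x)} .$$
Define $V^*$ by exchanging $\tilde p$ and $\tilde q$.

**Lemma 4.2.** If the true pair is consistent, then $L$ fresh batches of size $L/r^2$ suffice to estimate $F_1(P,Q)$ within $rV$, and $F_1(Q,P)$ within $rV^*$, with probability $1-o(1)$.

The summaries are these two estimates, together with estimates of $\sqrt{P(S_0)}$ and $\sqrt{Q(S_0)}$ within $r$ from Lemma 2.5(b). A pair fits if its four values are within the stated tolerances.

The quantity $V$ can be polynomially large. We will show that an error of order $rV$ can nevertheless be removed by a perturbation of size $O(r)$. The last step of that argument is the following lemma.

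**Lemma 4.3.** Suppose that two finite measures have masses $1+O(r)$, and that $F$ is at most $B+O(r)$ in both directions. Then they are within distance $d=O(r)$ of a private pair.

**Proposition 4.4.** This implementation satisfies (I1)–(I3) with $K=O(n^\kappa L)$.

*Proof.* Put $t=n^{\kappa-1/2}$. Critical pilot points lie within $N_0^{-1/2}\le\rho$ of an axis. Those with both coordinates at most $t$ therefore meet $O(t/\rho)=O(n^\kappa L)$ squares.

Consider a critical output with $\sqrt{\tilde p_x}>t$. A consistent pair has $p_x\ge t^2/4$ and $q_x\le4/N_0$. The output thus contributes at least a constant times
$$t^{2\alpha}N_0^{\alpha-1}=n^{(3\alpha-1)\kappa-1}=n^{-\kappa}$$
to $F(P,Q)$. If the pair is private, there are $O(n^\kappa)$ such outputs. The same holds with $P$ and $Q$ exchanged, proving (I1). Property (I2) follows from Lemmas 4.2 and 2.5(b).

For (I3), the measures in $\pi^\circ$ have masses $1+O(r)$ and satisfy
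$$F(P^\circ,Q^\circ)\le B+2rV,\qquad F(Q^\circ,P^\circ)\le B+2rV^*.$$
Let $S_+=\{x\in S_1:\tilde p_x>\tilde q_x\}$ and $V_+^2=\sum_{S_+}f_x^2/\tilde q_x$. On $S_1\setminus S_+$ we have $f_x\le\tilde p_x\le\tilde q_x$, so $V\le V_++2$. For $x\in S_+$, multiply $q_x$ by $1+h_x$, where
$$h_x=\frac{3r}{\alpha-1}\cdot\frac{f_x}{\tilde q_xV_+}.$$
Then $\sum\tilde q_xh_x^2=O(r^2)$. Consequently $h_x=O(r\sqrt{N_0})=o(1)$, and $\sum\tilde q_xh_x=O(r)$ by Cauchy–Schwarz. By (1), the change has three effects.

- It moves the pair by $O(r)$ in $d$ and adds mass $O(r)$.
- It lowers $F(P^\circ,Q^\circ)$ by $(\alpha-1+o(1))\sum f_xh_x\ge2rV_+$.
- It raises $F(Q^\circ,P^\circ)$ by $O(\sum\tilde q_xh_x)=O(r)$, because $q_x^\alpha p_x^{1-\alpha}=O(\tilde q_x)$ on $S_+$.

Make the mirror-image change to $p_x$ on $\{x\in S_1:\tilde q_x>\tilde p_x\}$. The two changes affect disjoint outputs, so their effects add. Afterwards $F$ is at most $B+O(r)$ in both directions, and Lemma 4.3 applies. ∎

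The total batch size is $O(mKL^9+L^2/r^2)=O(n^{1+\kappa}L^{10})$. This completes the upper bound in Theorem 3.1.

## 5 Hard Mechanisms

**Theorem 5.1.** For each claim in Definition 2.1 there is a constant $C$ with the following property. For large $n$, and every valid tester using at most $n^{1+\kappa}/L^C$ samples, there is a pair $\pi$ with $n^*(\pi)\le n$ that the tester rejects with probability at most $1/3+o(1)$. The pair has at most $n^\kappa$ outputs, and $P$ depends only on $n$ and the claim.

The lower bound thus persists even if the auditor knows one of the two distributions exactly.

### 5.1 Construction

Let $Z=\mathrm{Bin}(2L,1/2)-L$. Let $\nu_0$ be the law of $Z^2$ given that $Z$ is odd, and $\nu_1$ its law given that $Z$ is even. Both parities have probability $1/2$.

A finite difference of order $2L$ annihilates polynomials of smaller degree, so $\mathbb E[(-1)^ZZ^{2a}]=0$ for $a<L$. Hence $\nu_0$ and $\nu_1$ have the same moments of every order below $L$. Both are supported on $[0,L^2]$, and
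$$\nu_0([1,L^2])=1,\qquad\nu_1(\{0\})=2\cdot4^{-L}\binom{2L}L\ge L^{-1/2}.$$

The *marked* outputs are $J=\{k+1,\dots,2k\}$. For $\theta\in[0,L^2]^J$, give them masses
$$p_j=\frac{25L^2j^2}n,\qquad q_j=\bar q_j+s\theta_j,$$
with the following parameters.

| Claim | $k$ | $s$ | $\bar q_j$ |
|---|---|---|---|
| $(\epsilon,\delta)$-DP | $\big\lfloor\big((1-\delta)n/(200L^2)\big)^{1/3}\big\rfloor$ | $L/(k\sqrt n)$ | $e^{-\epsilon}p_j-s$ |
| Rényi DP | $\big\lfloor(n^{1/\alpha}/L)^{1/3}\big\rfloor$ | $L^{(\alpha+1)/(\alpha-1)}/(nk)$ | $0$ |

Add an output $x_P$ with masses $(\delta,0)$ and an output $x_Q$ with masses $(0,\delta)$, taking $\delta=0$ for Rényi DP. A final output receives the remaining masses $(p_*,q_*)$. Call the resulting pair $\pi_\theta$.

We have $P(J)\le100k^3L^2/n$. This is at most $(1-\delta)/2$ in the first row, where $p_j\asymp1/k$, and it is $o(1)$ in the second. In both rows $sL^2=o(p_j)$, so
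$$0\le\bar q_j\le\bar q_j+sL^2\le p_j,\qquad q_*\ge p_*\ge(1-\delta)/2.\tag{2}$$

**Lemma 5.2.** If every $\theta_j\ge1$, then $\pi_\theta$ is private.

*Proof.* For $(\epsilon,\delta)$-DP, the marked outputs satisfy $e^{-\epsilon}p_j\le q_j\le p_j$. Since $P(J)\le(1-\delta)/2$, we also have
$$p_*\le q_*\le1-\delta-e^{-\epsilon}P(J)\le e^\epsilon\big(1-\delta-P(J)\big)=e^\epsilon p_* .$$
Only $x_P$ and $x_Q$ contribute to the hockey-stick divergences, and both divergences equal $\delta$.

For Rényi DP, the marked outputs contribute at most
$$k\,(100k^2L^2/n)^\alpha s^{1-\alpha}=100^\alpha k^{3\alpha}L^{\alpha-1}/n\le100^\alpha/L$$
to $F(P,Q)$. They contribute at most $Q(J)=o(1)$ to $F(Q,P)$. As $p_*,q_*=1-o(1)$, both sums are at most $1+o(1)<B$. ∎

### 5.2 Tailored testers

Let $J_0=\{j:\theta_j=0\}$.

**Lemma 5.3.** If $|J_0|\ge k/(2\sqrt L)$, then $n^*(\pi_\theta)\le n$.

*Proof.* Like the hockey-stick tester of [12], we select an event with one sample and evaluate it on another. Draw a batch of size $n/4$, with empirical masses $\tilde p,\tilde q$, and put
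$$A=\big\{x:\ |\sqrt{\tilde p_x}-\sqrt{p_j}|\le2L/\sqrt n\ \text{ for some }j\in J_0\big\}.$$
For $(\epsilon,\delta)$-DP, also include every $x$ with $\tilde q_x=0<\tilde p_x$. The numbers $p_j$ are constants of the tester, and the rule uses only counts, so it is symmetric.

Consecutive values of $\sqrt{p_j}$ differ by $5L/\sqrt n$, and the unmarked outputs have masses far from all $p_j$. In the $(\epsilon,\delta)$ case, all marked outputs also have $q_j\asymp1/k$. By Lemma 2.5(b), under $\pi_\theta$ we therefore have, with probability $1-o(1)$, $A=J_0$ if $\delta=0$ and $A=J_0\cup\{x_P\}$ otherwise.

Let $\widehat P,\widehat Q$ be the empirical masses in a second batch of size $n/4$.

*Pure and approximate DP.* Reject if
$$\widehat P(A)-e^\epsilon\widehat Q(A)>\delta+\tfrac14\sqrt{L/n}.$$
Given $A$, the statistic has variance $O(1/n)$. Its mean is at most $\delta$ for every private pair. Under $\pi_\theta$, with $A$ as above, its mean is $\delta+e^\epsilon s|J_0|\ge\delta+\frac12\sqrt{L/n}$. By Chebyshev's inequality, both errors are $o(1)$.

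*Rényi DP.* Put $t=L^{1/4}n^{1/\alpha-1}$, and reject if $\widehat P(A)\ge2t$ and $\widehat Q(A)=0$. Under $\pi_\theta$ we have $Q(J_0)=0$ and $P(J_0)=\Omega(L^{1/4}t)$. Since $nt\to\infty$, the tester rejects with probability $1-o(1)$.

Now take any private pair and condition on $A$. If $P(A)\le t$, then $\widehat P(A)\ge2t$ has probability $o(1)$. If $P(A)>t$, Hölder's inequality gives $P(A)^\alpha Q(A)^{1-\alpha}\le B$. Therefore
$$Q(A)\ge(t^\alpha/B)^{1/(\alpha-1)}=\omega(1/n),$$
and $\widehat Q(A)=0$ has probability $o(1)$. ∎

### 5.3 Every tester misses some mechanism

*Proof of Theorem 5.1.* Set
$$N=\Big\lfloor\min_{j\in J}\frac{\bar q_j+sL^2}{2s^2L^5}\Big\rfloor .$$
This is of order $nk/L^7$ in the first row of the table, and of order $1/(sL^3)$ in the second. In both cases $N=\tilde\Omega(n^{1+\kappa})$.

Under hypothesis $i\in\{0,1\}$, draw the $\theta_j$ independently from $\nu_i$, and observe a batch of size $2N$ from $\pi_\theta$. We show that the two laws of the observation are within $o(1)$ in total variation. Only the $Q$-counts of the marked outputs and of the final output depend on $\theta$.

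First replace $q_*$ by $\mathbb Eq_*$, which is the same under both hypotheses. We have $\operatorname{Var}(q_*)\le ks^2L^4$. By Lemma 2.5(a) and (2), the replacement changes each law by at most
$$O\big(\sqrt{Nks^2L^4}\big)=O\big(\sqrt{P(J)/L}\big)=o(1).$$
The counts are now independent even after averaging over $\theta$.

For a marked output, apply Lemma 2.5(c) with $\lambda^0=2N(\bar q_j+sL^2)$. The variable $u$ is affine in $\theta_j$, and
$$u^2\le\frac{2Ns^2L^4}{\bar q_j+sL^2}\le1.$$
Its moments below order $L$ agree under the two hypotheses. The squared $\ell_1$ distance between the two laws of this count is thus at most $4\sum_{a\ge L}1/a!=n^{-\omega(1)}$. Summing the distances over $J$ proves the claim.

A tester with at most $N$ samples can be simulated from the batch. If it is valid, Lemma 5.2 shows that it rejects with probability at most $1/3+o(1)$ under hypothesis $0$, and hence also under hypothesis $1$.

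Under hypothesis $1$, Chebyshev's inequality gives $|J_0|\ge k/(2\sqrt L)$ with probability $1-o(1)$. Some $\theta$ satisfying this inequality is therefore rejected with probability at most $1/3+o(1)$. Lemma 5.3 gives $n^*(\pi_\theta)\le n$, and the pair has at most $k+3\le n^\kappa$ outputs. ∎

The two families violate privacy to different degrees. The $(\epsilon,\delta)$ pairs exceed $\delta$ by only $\tilde O(n^{-1/2})$. The Rényi pairs have infinite divergence.

## 6 Conclusion

The absence of a dominant tester in DP-Auditorium reflects a limit on all black-box auditing. For discrete outputs and symmetric competitors, the optimal overhead is $n^{1/3}$ for pure and approximate DP and $n^{1/(3\alpha)}$ for Rényi DP, up to logarithms. Reducing it to a polylogarithmic factor requires a library of $\exp(\tilde\Omega(n^\kappa))$ testers.

The Rényi overhead exponent tends to zero as $\alpha$ grows, although pure DP is the case $\alpha=\infty$. This is possible because our constants depend on $\alpha$. We leave open the transition when $\alpha$ grows with $n$, the optimal logarithmic factors, and efficient implementations of Algorithm 1.

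## Appendix A: Additional proofs

### Proof of Lemma 2.5

(a) The Hellinger affinity of the two count vectors is $e^{-Td^2/2}$. Their total variation distance is therefore at most $(1-e^{-Td^2})^{1/2}\le\sqrt T\,d$.

(b) Let $Y\sim\mathrm{Poi}(\lambda)$. The Chernoff bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
$$\Pr(|\sqrt Y-\sqrt\lambda|>L)\le2e^{-L^2}.$$
At most $2T$ counts have mean $\lambda\ge1$. When $\lambda<1$, such a deviation forces $Y\ge L^2$, which has probability at most $\lambda/(L^2)!$. The means sum to $2T$, so a union bound finishes the proof.

(c) In $L^2(\bigotimes_i\mathrm{Poi}(\lambda_i^0))$, the likelihood ratios for parameters $\lambda$ and $\lambda'$ have inner product $e^{\langle u,u'\rangle}$. By Cauchy–Schwarz, the left side is at most $\iint e^{\langle u,u'\rangle}\,d\sigma\,d\sigma$. Expanding the exponential gives the right side. ∎

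### Proof of Lemma 3.4

**Step 1: reduction to polynomially many outputs.** Merge the outputs with $p_x+q_x<n^{-3}$ into groups of total mass at most $2n^{-3}$, so that all but at most one group have mass at least $n^{-3}$. The profile changes only if some group receives two or more draws. This has probability at most $\sum(m\cdot\text{mass})^2=O(1/n)$.

After merging there are $k\le3n^3$ outputs, and their points lie in a fixed square of side $4\rho$ in the quadrant. We make $k$ part of the description of a class. The case $k=0$ is trivial.

Let $g_i=\mathrm{Poi}(mp_i)\otimes\mathrm{Poi}(mq_i)$, let $\bar g=\frac1k\sum_ig_i$, and let $h_i=g_i-\bar g$. The profile law is an image of
$$\Psi=\mathbb E_\sigma\bigotimes_{t=1}^kg_{\sigma(t)}=\sum_{\ell=0}^k\Psi_\ell ,$$
where $\sigma$ is a uniform permutation. Here we have expanded each factor as $\bar g+h_{\sigma(t)}$, and $\Psi_\ell$ collects the $\binom k\ell$ terms with $\ell$ factors of the second kind. Each such term has $\bar g$ in $k-\ell$ coordinates and
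$$\frac1{\ell!\binom k\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}h_{i_1}\otimes\dots\otimes h_{i_\ell}\tag{3}$$
in the others.

**Step 2: high orders are negligible.** Put $\eta=\frac1k\sum_i\chi^2(g_i\|\bar g)$. We claim that
$$\|\Psi_\ell\|_1^2\le(e\eta)^\ell\qquad(\ell\ge1).\tag{4}$$
This is a weaker form of a bound in [9], and we include a proof.

The functions $\phi_i=h_i/\bar g$ have mean zero in $L^2(\bar g)$ and sum to zero. After division by $\bar g^{\otimes k}$, the terms of $\Psi_\ell$ are orthogonal in $L^2(\bar g^{\otimes k})$. Hence
$$\|\Psi_\ell\|_1^2\le\frac{\|A\|^2}{\ell!^2\binom k\ell},\qquad A=\sum_{i_1,\dots,i_\ell\text{ distinct}}\phi_{i_1}\otimes\dots\otimes\phi_{i_\ell}.$$
Let $G$ be a standard complex Gaussian vector on the span of the $\phi_i$, and put $y_i=\langle\phi_i,G\rangle$. Then $\langle A,G^{\otimes\ell}\rangle=\ell!\,e_\ell(y)$, where $e_\ell$ is the elementary symmetric polynomial. Since $A$ is symmetric, Wick's formula gives $\mathbb E|\langle A,G^{\otimes\ell}\rangle|^2=\ell!\,\|A\|^2$. Thus $\|A\|^2=\ell!\,\mathbb E|e_\ell(y)|^2$.

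Because $\sum_iy_i=0$, every complex $z$ satisfies $\prod_i|1+zy_i|^2\le\exp(|z|^2\sum_i|y_i|^2)$. Cauchy's coefficient estimate, with $|z|^2=\ell/\sum_i|y_i|^2$, yields
$$|e_\ell(y)|^2\le\Big(\frac e\ell\sum_i|y_i|^2\Big)^\ell .$$
Also $\mathbb E|y_i|^{2\ell}=\ell!\,\|\phi_i\|^{2\ell}$, so Minkowski's inequality gives $\mathbb E(\sum_i|y_i|^2)^\ell\le\ell!\,(k\eta)^\ell$. Combining these bounds with $\binom k\ell\ge(k/\ell)^\ell$ proves (4).

To bound $\eta$, note that $1+\eta\le\sum_z\max_ig_i(z)$. We also have $\|\partial_\lambda\mathrm{Poi}(\lambda)\|_1\le\lambda^{-1/2}$. If $\sqrt\lambda$ ranges over an interval of length $4\rho\sqrt m=4/L$, integration gives
$$\sum_z\sup_\lambda\mathrm{Poi}(\lambda)(z)\le1+8/L.$$
Therefore $\eta\le(1+8/L)^2-1=o(1)$, and (4) implies $\sum_{\ell>L}\|\Psi_\ell\|_1\le1/n$.

**Step 3: low orders depend on one mixture.** Put $W_j=\frac1k\sum_ig_i^{\otimes j}$. For $j\le L$, this is a marginal of $W_L$, and $W_1=\bar g$.

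In (3), substitute $h_i=g_i-\bar g$, and remove the distinctness condition by inclusion–exclusion over equalities between indices. This writes $\sum_{\ell\le L}\Psi_\ell$ as a linear combination of tensor products, each with at most $k$ factors from $W_1,\dots,W_L$. The coefficients depend only on $k$ and $L$. Their absolute values sum to at most
$$\sum_{\ell\le L}k^\ell\,2^\ell\,2^{\ell^2}k^\ell=\exp(O(L^2)).$$
Consequently, if two sequences of length $k$ satisfy $\|W_L-W_L'\|_1\le e^{-L^3}$, their low-order parts differ by at most $k\exp(O(L^2)-L^3)\le1/n$. With Step 2, this gives $\|\Psi-\Psi'\|_1\le3/n$.

**Step 4: rounding moments.** The sum of $L$ independent Poisson counts with a common mean is sufficient for that mean. Thus $\|W_L-W_L'\|_1$ equals the distance between the corresponding mixtures of $\mathrm{Poi}(Lmp_i)\otimes\mathrm{Poi}(Lmq_i)$.

Apply Lemma 2.5(c), with $\lambda^0$ given by the upper right corner of the square. Both normalized coordinates have absolute value at most $8\rho\sqrt{Lm}=8/\sqrt L\le1$. Suppose that the mixed moments of degree at most $L^3$ in each coordinate agree within $e^{-2L^3}$. Then
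$$\|W_L-W_L'\|_1^2\le e^2e^{-4L^3}+8e\sum_{a>L^3}\frac1{a!}\le e^{-2L^3}.$$
Classify sequences by $k$ and by these $O(L^6)$ moments, rounded to this precision. There are $\exp(O(L^9))$ classes, and each has diameter $O(1/n)$. ∎

### Proof of Lemma 4.2

Let $T=L/r^2$. Fix $x\in S_1$ and put $u=p_x/\tilde p_x-1$ and $v=q_x/\tilde q_x-1$. By (1),
$$p_x^\alpha q_x^{1-\alpha}=f_x\sum_{a,b\ge0}\binom\alpha a\binom{1-\alpha}bu^av^b,$$
and the coefficient of $u^av^b$ in the sum has absolute value at most $\alpha^{a+b}$.

Batch $i$ gives unbiased estimates $\hat u_i,\hat v_i$ of $u,v$, and all these estimates are independent. Their variances are at most
$$\sigma_x^2=\frac2{T\min(\tilde p_x,\tilde q_x)}\le\frac2{L^3},$$
so their second moments are at most $\tau^2$, where $\tau=4/L$. Truncate the series to $a,b\le L$, replace $u^av^b$ by $\prod_{i\le a}\hat u_i\prod_{i\le b}\hat v_i$, and sum over $x\in S_1$.

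A product of $j\ge1$ such factors has variance at most $j\sigma_x^2\tau^{2j-2}$. Since $\alpha\tau=o(1)$, the triangle inequality in $L^2$ bounds the standard deviation for output $x$ by $O(f_x\sigma_x)$. Different outputs are independent, so the total standard deviation is $O(V/\sqrt T)=o(rV)$.

By Cauchy–Schwarz, $\sum_{S_1}f_x\le\sqrt2\,V$. The total bias is therefore $O((\alpha\tau)^LV)=o(rV)$. Chebyshev's inequality proves the first assertion, and exchanging $P$ and $Q$ proves the second. ∎

### Proof of Lemma 4.3

Normalize the two measures. This moves them by $O(r)$ and multiplies each value of $F$ by $1+O(r)$. We obtain distributions $P,Q$ for which $F$ is at most $B+O(r)\le2B$ in both directions.

Put $\Gamma=(4B)^{1/(\alpha-1)}$. Markov's inequality gives $P(\{x:p_x>\Gamma q_x\})\le1/2$, and hence $\sum_x\min(p_x,q_x)\ge1/(2\Gamma)$. Let $\Lambda$ be the distribution proportional to $\min(p_x,q_x)$. Then $\Lambda\le2\Gamma P$ and $\Lambda\le2\Gamma Q$.

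Define
$$P''=(1-\gamma)P+\gamma\Lambda,\qquad Q''=(1-\gamma)Q+\gamma\Lambda.$$
The function $F$ is jointly convex, and $F(\Lambda,\Lambda)=1<B$. Both new values of $F$ are at most $(1-\gamma)(B+O(r))+\gamma$, which is at most $B$ for a suitable $\gamma=O(r)$. Every mass changes by a factor $1+O(\gamma)$, so this step also moves the pair by $O(r)$ in $d$. ∎
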